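# Projected Gradient Dynamics Can Fail in Dominance-Solvable Supermodular Games, and a Curvature Condition That Restores the Milgrom–Roberts Bounds

Claude

*Autonomous unpublished manuscript*

Milgrom and Roberts proved that adaptive learning in a supermodular game is eventually confined between the smallest and largest equilibria. We show that this conclusion fails for projected gradient dynamics on mixed strategies. We construct an open set of dominance-solvable supermodular $3\times3$ games in which, with step size $1/\sqrt t$ and from all but an arbitrarily small fraction of initial conditions, play cycles forever and visits the equilibrium with arbitrarily small frequency. The construction applies to a class of rules that includes the Smith dynamic and mirror descent with standard non-steep regularisers.

We then identify a condition under which the bounds are recovered. Suppose that payoffs are smooth and quasi-concave in own action, and that marginal payoffs are concave in each action. On fine uniform grids, the mean actions of projected gradient learners then exceed the largest equilibrium by an arbitrarily small amount at most, in the long run. The curvature condition cannot be dropped. Finally, in every dominance-solvable linear-quadratic game on fine uniform grids, all actions away from the equilibrium are abandoned in finite time.

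## 1 Introduction

Supermodular games are the main class of economic models in which dominance arguments predict what learners will do. They include standard models of price competition, search and peer effects. [Milgrom and Roberts, 1990] showed that iterated strict dominance traps play between the smallest and largest Nash equilibria, and that every adaptive learning process eventually respects these bounds. When the equilibrium is unique, the game is dominance solvable and all such processes converge.

The appeal of this theorem is that it needs few details about the learners. Its logic has recently been applied to algorithms. [Nisan and Zerah, 2026] show that mean-based and no-internal-regret learners eliminate iteratively dominated actions, and hence cannot collude in a logit duopoly. Stochastic fictitious play is also well behaved in supermodular games [Hofbauer and Sandholm, 2002; Benaïm and Faure, 2012].

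However, projected gradient dynamics are not covered by these results. [Sandholm et al., 2008] found that the projection dynamic can retain a strictly dominated strategy in a single population. [Anonymous, 2026] proved this for two independent no-regret learners, and conjectured that it happens on an open set of games. Both examples attach a slightly inferior copy of an action, a *feeble twin*, to a game that already cycles. This device goes back to [Berger and Hofbauer, 2006] and [Hofbauer and Sandholm, 2011]. Specially designed no-regret algorithms can also play dominated actions [Nisan and Zerah, 2026; Piliouras et al., 2026].

A natural question is whether the failure matters in the games where dominance is actually used. A dominance-solvable supermodular game has no best-reply cycle for a twin to exploit. Moreover, gradient dynamics do reach near-equilibrium outcomes in homogeneous Bertrand games and first-price auctions [Ahunbay and Bichler, 2025; Ahunbay et al., 2026], although the proofs are tailored to those games. One might therefore hope that the Milgrom–Roberts conclusion survives without its hypothesis.

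Our first contribution is to show that it does not. In our game, the dominated actions generate the cycle that keeps them alive (Theorem 3.1). The result holds on an open set of games and for every rule satisfying two one-step conditions. For projected gradient, it extends to one smooth game on all sufficiently fine uniform grids, given small steps and a uniform start (Theorem 3.3). It also yields a dominance-solvable duopoly in which both sellers earn supra-competitive profits.

Our second contribution is a replacement for the dominance argument. A gradient learner eventually gives a dominated action no more weight than an action that dominates it. On a uniform grid, this forces the learner's mixed strategy to satisfy a first-order condition on average. When marginal payoffs are concave, Jensen's inequality turns this condition into the upper Milgrom–Roberts bound for mean actions (Theorem 3.4). In dominance-solvable linear-quadratic games it gives convergence, up to an error that vanishes with the mesh (Theorem 3.5). Both results concern the last iterate and allow any number of players, with different step sizes.

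## 2 Set Up

In round $t\ge1$, player $i$ uses a mixed strategy $x_i^t$. She observes the vector $v_i^t$ of expected payoffs of her pure actions against $x_{-i}^t$. We omit the player index when discussing one learner. In bimatrix games we write $x^t,y^t$ for the two strategies.

**Definition 2.1.** A game with ordered action sets is *supermodular* if $u_i(p_i',p_{-i})-u_i(p_i,p_{-i})$ is nondecreasing in $p_{-i}$ whenever $p_i'>p_i$. A game is *dominance solvable* if iterated removal of actions strictly dominated by a pure action leaves a single profile.

### 2.1 Projected gradient algorithm

The projected gradient algorithm sets $x^{t+1}=\Pi(x^t+\gamma_tv^t)$, where $\Pi$ is Euclidean projection onto the simplex. Equivalently,

$$x_k^{t+1}=(x_k^t+\gamma_tv_k^t-\lambda_t)_+, \tag{1}$$

where $\lambda_t$ makes the coordinates sum to one. We call step sizes *standard* if $\gamma_t=\gamma t^{-\alpha}$ with $\gamma\in(0,1]$ and $\alpha\in[0,1)$. For $\alpha=1/2$, this is the no-regret algorithm of [Zinkevich, 2003].

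A *kernel* is a function $\psi$ on $(0,1]$ whose second derivative is continuous, positive and nonincreasing. *Mirror descent* with kernel $\psi$ chooses $x^{t+1}$ in the simplex to maximise

$$\sum_k\big[(\gamma_tv_k^t+\psi'(x_k^t))\,x_k-\psi(x_k)\big].$$

The kernel is *steep* if $\psi'(0^+)=-\infty$. Otherwise we extend it continuously to $0$. The non-steep kernel $x^2/2$ gives projected gradient, and the steep kernel $x\log x$ gives multiplicative weights.

### 2.2 Eager learning rules

Define the *shortfall* of action $k$ and the learner's current loss by

$$s_k^t=\max_lv_l^t-v_k^t,\qquad R^t=\sum_kx_k^ts_k^t.$$

**Definition 2.2.** A learning rule on three actions is *eager* if there are $\kappa>0$ and a continuous $\varphi:[0,1]\to\mathbb R$, with continuous positive derivative on $(0,1]$, such that the following hold whenever $\gamma_t\max_ks_k^t\le1$.

- **(E1)** A uniquely best action does not lose probability, and a uniquely worst action does not gain probability.
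- **(E2)** For every action $k$, $\ \varphi(x_k^{t+1})-\varphi(x_k^t)\ge\gamma_t(\kappa R^t-s_k^t)$.

Condition (E2) says that a learner who is losing payoff moves towards every nearly optimal action. Since $\varphi(0)$ is finite, this includes actions that she had abandoned.

**Lemma 2.3.** *Mirror descent with a non-steep kernel is eager. So is the discrete-time dynamic of [Smith, 1984],*
$$x_k^{t+1}=x_k^t+\tfrac{\gamma_t}2\Big[\sum_lx_l^t(v_k^t-v_l^t)_+-x_k^t\sum_l(v_l^t-v_k^t)_+\Big].$$

The proof is in Appendix A.

### 2.3 Games on grids

For a game with action sets $[0,1]$, *projected gradient on uniform grids* means the following. Player $i$ runs (1) on mixed strategies over $\{0,h_i,2h_i,\dots,1\}$, with her own positive step sizes whose sum diverges. The *mesh* is $h=\max_ih_i$. We write $m_i^t$ for the mean of $x_i^t$, and $D_i=\partial u_i/\partial p_i$ for the marginal payoff.

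## 3 Results

Order the actions as $L<M<H$. For $0<\theta\le1/9$, $0<\rho\le1$ and $0<d<\theta/4$, let $\Gamma(\theta,\rho,d)$ be the game

$$\begin{array}{c|ccc}
&L&M&H\\\hline
L&(-d,\ \rho(1-\theta))&(-d,\ 0)&(-d,\ -\rho d)\\
M&(0,\ -\rho\theta)&(0,\ 0)&(0,\ -\rho d)\\
H&(-\theta,\ -\rho\theta)&(-\theta,\ 0)&(1-\theta,\ -\rho d)
\end{array}\tag{2}$$

This game is supermodular. Row $L$ and column $H$ are strictly dominated by $M$. Once they are removed, so are row $H$ and column $L$. Thus $(M,M)$ is the unique rationalisable profile and the unique correlated equilibrium.

**Theorem 3.1.** *Fix an eager rule for each player. There is $\theta_0\in(0,1/9]$ such that, for all $\theta\in(0,\theta_0]$ and $\varepsilon\in(0,1)$, there are $\rho,d\in(0,\varepsilon)$ with the following property. Suppose that the players use the same standard step sizes and that $y_H^1\ge3\theta$. Suppose also that every payoff vector they receive is within $\rho d/8$, in each coordinate, of its value in $\Gamma(\theta,\rho,d)$. Then:*

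1. *The rounds in which $x_H^t\ge1-\varepsilon$, $y_H^t\ge\theta$ and $y_L^t\le\varepsilon$ have lower density at least $1-\varepsilon$.*
2. *There are infinitely many rounds in which $y_L^t\ge1-\varepsilon$ and $x_L^t\ge\theta$.*

The equilibrium is therefore played with long-run frequency at most $2\varepsilon$. The admissible initial conditions include the uniform profile and fill a fraction $(1-3\theta)^2$ of the strategy space.

The tolerance in the payoffs has two consequences. First, the theorem covers all games within $\rho d/8$ of (2). These are dominance solvable, and a non-empty open subset of them have strictly increasing differences. In particular, the open-set conjecture of [Anonymous, 2026] holds. Second, it covers optimistic projected gradient with small $\gamma$, which applies (1) to $2v^t-v^{t-1}=v^t+O(\gamma)$.

**Corollary 3.2.** *Let both players use mirror descent with a kernel $\psi$ and the same standard step sizes. Play converges to the equilibrium in every dominance-solvable supermodular bimatrix game, from every interior initial condition, if and only if $\psi$ is steep.*

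The steep direction is known; see [Mertikopoulos and Sandholm, 2016] for continuous time. The next result shows that the failure is not a rounding effect of a coarse action set.

**Theorem 3.3.** *There is a two-player supermodular game on $[0,1]^2$, with $C^\infty$ payoffs that are quasi-concave in own action and with largest equilibrium $(\frac23,\frac23)$, that has the following property for all large $N$. Let both players run projected gradient on the grid of mesh $1/N$, from the uniform strategy, with the same standard step sizes and $\gamma\le1/N$. Then $m_1^t>\frac34$ on a set of rounds of lower density at least $0.95$.*

One further assumption rules this out.

**Theorem 3.4.** *Consider a supermodular game on $[0,1]^n$ with $C^2$ payoffs that are quasi-concave in own action. Let $\underline p$ and $\overline p$ be its smallest and largest pure Nash equilibria. Suppose that each $D_i$ is concave in each coordinate separately. For every $\varepsilon>0$ there is $h_0>0$ such that projected gradient on uniform grids of mesh at most $h_0$ satisfies, from every initial condition,*
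$$\limsup_{t\to\infty}m_i^t\le\overline p_i+\varepsilon\qquad\text{for all }i.$$
*If instead each $D_i$ is convex in each coordinate, then $\liminf_tm_i^t\ge\underline p_i-\varepsilon$ for all $i$.*

Call a game on $[0,1]^n$ *linear-quadratic* if
$$u_i(p)=-w_i\big(p_i-z_i(p_{-i})\big)^2+o_i(p_{-i}),$$
with $w_i>0$ and $z_i$ affine. The coefficients of $z_i$ may have either sign and need not be symmetric across players.

**Theorem 3.5.** *Consider a dominance-solvable linear-quadratic game with solution $p^*$. For every $\varepsilon>0$ there is $h_0>0$ with the following property. Under projected gradient on uniform grids of mesh at most $h_0$, from every initial condition, the support of each $x_i^t$ lies in $[p_i^*-\varepsilon,p_i^*+\varepsilon]$ for all large $t$.*

The following subsections explain the mechanisms. The proofs are in the appendices.

### 3.1 Two players who renew each other's mistakes

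In (2), each player has a feeble twin of $M$: row $L$ and column $H$. Each player's third action is a best reply when the opponent's twin has probability above $\theta$.

Suppose that $y_H$ is well above $\theta$. Player 1 moves towards $H$ and abandons both $L$ and $M$. In doing so, she loses the record that $M$ has always beaten $L$. Meanwhile $y_H$ declines slowly, at a rate of order $\rho d$. When it passes below $\theta$, player 1 leaves $H$. Her two alternatives now start near zero and earn almost the same payoff, so both grow, and $x_L$ rises well above $\theta$.

This draws player 2 towards $L$, which erases his record that $M$ beats $H$. The roles are now reversed, and the process repeats. Taking $\rho$ small makes the first half of the cycle much longer than the second.

Better-reply cycles in games with complementarities have been observed before [Berger, 2007], and slow movement among nearly equivalent strategies recalls the drift of [Binmore and Samuelson, 1999]. Our task is to prove that the learners follow such a cycle forever, although a strict equilibrium is available.

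### 3.2 Two sellers

The game (2) arises in a market with ordinary consumers.

**Corollary 3.6.** *There is a duopoly with prices $\{1,2,3\}$, zero costs and finitely many types of unit-demand consumers, which is supermodular and dominance solvable with solution $(2,2)$, and which has the following property. If both firms run projected gradient with step size $1/\sqrt t$ from the uniform strategy, then each firm's long-run average price and profit strictly exceed their equilibrium values.*

This market is constructed for the purpose. In contrast, Theorem 3.4 applies whenever firms have constant marginal costs and demands
$$A_i-B_ip_i+\sum_{j\ne i}E_{ij}(p_j),$$
with $B_i>0$ and each $E_{ij}$ smooth, increasing and concave. In these markets, gradient learners on fine uniform grids cannot sustain mean prices appreciably above the largest equilibrium.

### 3.3 Many players and an averaged first-order condition

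The positive results rest on a simple observation. Decompose a mixed strategy into uniform distributions on its level sets. Since the learner ranks dominated actions below their dominators, each interval in a level set ends at a payoff no lower than where it began, when payoffs are evaluated at the belief most favourable to high actions. On a uniform grid, the average marginal payoff over such an interval is therefore approximately nonnegative. Concavity transfers this inequality to the mean action.

Theorem 3.5 covers the network games of [Ballester et al., 2006] and their directed and signed versions, whenever the matrix $(|\partial z_i/\partial p_j|)$ has spectral radius below one. It does not follow from the no-regret property. For example, place $n\ge3$ players on a directed cycle, with $z_i=\frac12+\beta(p_{i-1}-\frac12)$ and $\frac12<\beta<1$. The game is dominance solvable and has no weighted potential. Yet an equal lottery over $(0,\dots,0)$ and $(1,\dots,1)$ is a coarse correlated equilibrium.

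We do not claim that the curvature condition is necessary in each individual game. We also leave open whether concavity in own action alone suffices, and our positive results do not cover logit demand or non-uniform grids.

## A Eager Learning Rules

**Proof of Lemma 2.3.** Fix a round, omit its index, and denote the next strategy by $x'$.

For a non-steep kernel, put $\varphi=\psi'-\psi'(0)$. The optimality conditions give a number $\mu$ such that
$$\varphi(x_k')=(\varphi(x_k)+\mu-\gamma s_k)_+\qquad\text{for all }k.$$
Total probability is conserved, so $0\le\mu\le\gamma\max_ks_k$. This gives (E1).

For (E2), it suffices to prove $\mu\ge\kappa\gamma R$. Let $\sigma=\psi''(1)$ and $C=\max\{1,\varphi(1)\}$. Since $\varphi'\ge\sigma$, each coordinate gains at most $\mu/\sigma$. Hence $\sum_k(x_k-x_k')_+\le3\mu/\sigma$. We claim that
$$x_k\gamma s_k\le x_k\mu+C(x_k-x_k')_+.$$
If $x_k'=0$, this follows from $\gamma s_k\le1$. Otherwise $\gamma s_k=\mu+\varphi(x_k)-\varphi(x_k')$, and concavity of $\varphi$ gives
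$$x_k\big(\varphi(x_k)-\varphi(x_k')\big)\le\varphi(x_k)(x_k-x_k')_+.$$
Summing the claim over $k$ yields $\gamma R\le(1+3C/\sigma)\mu$, as required.

For the Smith dynamic, (E1) is immediate. The first sum in the update is at least $R-s_k$, and the subtracted term is at most $2s_k$. Thus (E2) holds with $\varphi(x)=2x/3$ and $\kappa=1/3$. □

## B Proof of Theorem 3.1

We first relabel the actions so that the players look alike. Let $F$ be a player's feeble twin and $C$ her third action. Thus $(F,C)=(L,H)$ for player 1 and $(F,C)=(H,L)$ for player 2. Write $(a_i,b_i,c_i)$ for player $i$'s probabilities of $(F,M,C)$, and set $r_1=1$, $r_2=\rho$. Throughout, $\{i,j\}=\{1,2\}$.

Player $i$'s payoff vector is within $r_id/8$ of $r_i(-d,0,a_j-\theta)$. Her shortfalls are at most $r_i$, so (E1) and (E2) always apply. They give the following facts about player $i$'s update.

- **(P1)** If $a_j\ge\theta-d/2$, then $F$ is uniquely worst, and $a_i$ does not rise.
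- **(P2)** If $a_j\ge\theta+d$, then $C$ is uniquely best, $c_i$ does not fall, and $s_F,s_M\ge r_i(a_j-\theta)/2$.
- **(P3)** If $a_j\le\theta-d/2$, then $M$ is uniquely best and $a_i+c_i$ does not rise. Also, $r_id/2\le s_F\le2r_id$ and $s_C\ge r_i(\theta-a_j)/2$.
- **(P4)** If $a_j\le\theta-2d$, then $C$ is uniquely worst, and $c_i$ does not rise.

Take a common $\kappa\le1$ for the two rules, and let $Q=\max_i(\varphi_i(1)-\varphi_i(0))/\kappa$. The *length* of an interval $I$ of rounds is $|I|=\sum_{t\in I}\gamma_t$. If one action is best for player $i$ throughout $I$, then summing (E2) for that action gives
$$\sum_{t\in I}\gamma_tR_i^t\le Q.\tag{3}$$

Choose $\theta_0\le1/9$ so that, for both players,
$$\varphi_i(2\theta_0)-\varphi_i(0)\le\tfrac\kappa4\big(\varphi_i(\tfrac34)-\varphi_i(\tfrac12)\big).\tag{4}$$
Fix $\theta\le\theta_0$ and $\varepsilon$, and put
$$\Delta=\min_i\big(\varphi_i(2\theta)-\varphi_i(\tfrac32\theta)\big),\qquad\Delta'=\varphi_2(3\theta)-\varphi_2(2\theta).$$
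Choose $\rho\in(0,\varepsilon)$ with
$$\frac{16Q\rho}{\theta\Delta}\le\frac\varepsilon2,\qquad\frac{4Q}{\theta^2}+1\le\frac{\Delta'}\rho.\tag{5}$$
Finally, $d$ will be sufficiently small. Constants in $O(\cdot)$ depend only on the rules and on $\theta,\varepsilon,\rho$.

Say that *player $j$ leads* in a round if $a_j\ge2\theta$ and $a_i\le\theta-2d$.

**Lemma B.1.** *Suppose that $j$ leads in round $t_0$. Then there are rounds $t_0<t_2\le t_4$ such that $i$ leads in round $t_4$, and*
$$\frac{\Delta}{2r_jd}\le|[t_0,t_2)|\le\frac{2Q}{\theta r_jd},\qquad|[t_2,t_4)|\le\frac Q{2d}+O(1).$$
*Throughout $[t_0,t_2)$, apart from an initial stretch of length $O(1)$, we have $c_i\ge1-\varepsilon$, $a_j\ge\theta$ and $c_j\le\varepsilon$.*

**Proof.** We follow the trajectory through three segments.

*Segment 1: player $i$ abandons $F$ and $M$.* Let $t_1$ and $t_2$ be the first rounds after $t_0$ with $a_j<3\theta/2$ and $a_j<\theta+d$, respectively. By (P1) and (P2), $a_i$ does not rise and $c_i$ does not fall up to round $t_2$. Hence (P3) and (P4) apply to player $j$ on $[t_0,t_2)$.

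On this interval $R_j\ge\theta r_jd/2$, so (3) gives the upper bound on its length. By (E2), $\varphi_j(a_j)$ falls by at most $2r_jd\gamma_t$ in round $t$. Therefore
$$|[t_0,t_1)|\ge\Delta/(2r_jd),$$
which gives the lower bound.

On $[t_0,t_1)$, (P2) gives $R_i\ge(1-c_i)\rho\theta/4$. Put $Q'=4Q/(\rho\theta)$. Since $1-c_i$ is nonincreasing, (3) yields
$$1-c_i^t\le Q'/|[t_0,t)|\qquad(t_0<t\le t_1).$$
In particular, $a_i\le\theta/2$ from some round $t'$ with $|[t_0,t')|=O(1)$. On $[t',t_1)$, (P3) then gives $R_j\ge c_j\rho\theta/4$. Since $c_j$ is nonincreasing, the same argument yields
$$c_j^t\le Q'/|[t',t)|\qquad(t'<t\le t_1).$$
These bounds and monotonicity prove the last assertion of the lemma. They also give
$$1-c_i^{t_2}=O(d),\qquad c_j^{t_2}=O(d).\tag{6}$$

*Segment 2: the old twin crosses the threshold.* Put $K=16/(\kappa\rho)$. Let $t_3$ be the first round from $t_2$ on in which either $a_j+c_j\le\theta-Kd$ or $c_i<1-\theta/2$.

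On $[t_2,t_3)$ we have $a_i\le\theta/2$, so neither $c_j$ nor $a_j+c_j$ rises. By (6) and the definition of $t_3$, throughout this interval
$$a_j=\theta+O(d),\qquad b_j=1-\theta+O(d).$$
Thus $\varphi_j(b_j)$ stays in an interval of width $O(d)$. But $M$ is best for $j$ and $R_j\ge\rho\theta d/4$, so $\varphi_j(b_j)$ rises by at least $\kappa\rho\theta d\gamma_t/4$ in round $t$. Since $\gamma_t\le1$, it follows that $t_3$ is finite and $|[t_2,t_3)|=O(1)$.

All of player $i$'s shortfalls are $O(d)$ on this interval. By (E2) and (6), $c_i^{t_3}\ge1-O(d)$. For small $d$, the second stopping condition therefore fails, and
$$a_j^{t_3}+c_j^{t_3}\le\theta-Kd,\qquad c_i^{t_3}\ge\tfrac34.\tag{7}$$

*Segment 3: the new twin emerges.* Let $t_4$ be the first round from $t_3$ on with $a_i\ge2\theta$. In this segment, shortfalls refer to player $i$. We prove by induction that, for $t\in[t_3,t_4)$,
$$a_j^t\le\theta-Kd\qquad\text{and}\qquad\varphi_i(a_i^{t+1})-\varphi_i(a_i^t)\ge\tfrac\kappa4\gamma_ts_C^t.\tag{8}$$

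Suppose that (8) holds in all rounds of $[t_3,t)$. Then $a_i$ has been nondecreasing. So $[t_3,t)$ consists of a stretch on which $a_i<\theta-d/2$, followed by one on which $a_i\ge\theta-d/2$. Either may be empty. On the first, $a_j+c_j$ does not rise, by (P3). On the second, $a_j$ does not rise, by (P1). With (7), this gives $a_j^t\le\theta-Kd$. This part of the argument also applies to $t=t_4$.

Now let $t<t_4$ and $S=\sum_{\tau\in[t_3,t)}\gamma_\tau s_C^\tau$. Summing (8) and using (4), we get
$$S\le\tfrac4\kappa\big(\varphi_i(2\theta)-\varphi_i(0)\big)\le\varphi_i(\tfrac34)-\varphi_i(\tfrac12).$$
By (E2) and (7), $\varphi_i(c_i^t)\ge\varphi_i(\frac34)-S$. Hence $c_i^t\ge\frac12$, and so $R_i^t\ge s_C^t/2$. By (P3),
$$s_C^t\ge r_iKd/2\ge8r_id/\kappa\ge4s_F^t/\kappa.$$
Therefore $\kappa R_i^t-s_F^t\ge\kappa s_C^t/4$, and (E2) completes the induction.

Summing (8) once more, with $s_C\ge\rho Kd/2$, gives
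$$|[t_3,t_4)|\le\frac{8Q}{\rho Kd}\le\frac Q{2d}.$$
Thus $t_4$ is finite, and $i$ leads in round $t_4$. □

**Proof of Theorem 3.1.** We first show that player 2 leads in some round. His shortfalls are at most $\rho$ and $a_2^1\ge3\theta$. By (E2), $a_2^t\ge2\theta$ as long as $|[1,t)|\le\Delta'/\rho$. During this time, (P2) and (3) give
$$1-c_1^t\le\frac{2Q}{\theta\,|[1,t)|}.$$
By (5), there is therefore a round with $a_2\ge2\theta$ and $a_1\le\theta/2\le\theta-2d$.

Lemma B.1 now shows that the lead alternates forever. Its last assertion, with $j=1$, proves part 2.

For part 1, call a round *good* if it satisfies the three stated inequalities. Apply the lemma twice to form a cycle from one round in which player 2 leads to a later one. For small $d$, the good rounds of a cycle have total length at least $\Delta/(4\rho d)$. The other rounds have total length at most
$$\frac{2Q}{\theta d}+\frac Qd+O(1)\le\frac{4Q}{\theta d}.$$
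By (5), they account for at most a fraction $\varepsilon/2$ of the cycle's length.

It remains to convert lengths into numbers of rounds. Let the $k$th cycle be $[n_k,n_{k+1})$. Cycle lengths are bounded, so $(n_{k+1}-n_k)\,n_{k+1}^{-\alpha}$ is bounded. Since $\alpha<1$, we have $n_{k+1}/n_k\to1$. The step sizes within a late cycle are thus nearly equal, and at most a fraction $\varepsilon$ of its rounds are not good. An unfinished cycle contains a vanishing fraction of all rounds. Part 1 follows. □

**Proof of Corollary 3.2.** For a non-steep kernel, apply Lemma 2.3 and Theorem 3.1. For a steep kernel, the iterates stay interior, and $\psi'(x_k^t)-\psi'(x_l^t)$ changes by $\gamma_t(v_k^t-v_l^t)$ in round $t$. If $\liminf_t(v_k^t-v_l^t)>0$, this difference tends to infinity, so $x_l^t\to0$. Induction over the rounds of elimination gives convergence. □

## C Proof of Theorem 3.3

Fix $\theta,\rho,d$ from Theorem 3.1 for projected gradient and $\varepsilon=1/20$. Let $w>0$ be small. Choose nondecreasing $C^\infty$ functions $f,g:[0,1]\to[0,1]$, where $f$ rises strictly from $0$ to $1$ on $[\frac13-w,\frac13]$ and $g$ does so on $[\frac23,\frac23+w]$. Identify the action $p$ with the lottery
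$$\pi(p)=\big(1-f(p),\ f(p)-g(p),\ g(p)\big)$$
over $(L,M,H)$ in (2). The resulting payoffs are
$$u_1=-d(1-f(p_1))+g(p_1)\big(g(p_2)-\theta\big),$$
$$u_2=\rho\big[-d\,g(p_2)+(1-f(p_2))\big(1-f(p_1)-\theta\big)\big].$$
They have nonnegative cross derivatives and are quasi-concave in own action. Two rounds of strict dominance leave $[\frac13,\frac23]^2$, and every point of this square is an equilibrium.

For large $N$, choose three blocks of $K=\lceil N(\frac13-2w)\rceil$ grid points, on which $\pi$ equals $L$, $M$ and $H$ respectively. The number of other grid points is $\omega K$, where $\omega=O(w)$ uniformly in $N$.

Fix a player, and let $V\in\mathbb R^3$ be her payoff vector in (2) against the opponent's induced lottery. The grid point $p$ earns $\langle\pi(p),V\rangle$. From the uniform start, all points of block $k$ keep a common probability $\xi_k\le1/K$. Convexity of $(\cdot)_+$ in (1) gives $x_p\le\langle\pi(p),\xi\rangle\le1/K$ for every $p$, by induction on $t$.

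Hence the total probability $\nu$ of the three blocks is at least $1-\omega$. The entries of $V$ differ by at most one, so each coordinate of $x$ moves by at most $\gamma_t$. The next value $\nu'$ therefore satisfies $|\nu'-\nu|\le\omega K\gamma_t$.

Define $\hat x_k=K\xi_k/\nu$, a mixed strategy in (2). By (1), its next value is
$$\hat x_k'=\big(\hat x_k+K\gamma_t\widetilde V_k-\lambda'\big)_+,\qquad\widetilde V_k=\frac{V_k}{\nu'}+\hat x_k\,\frac{\nu-\nu'}{\nu'K\gamma_t},$$
with $\lambda'=K\lambda_t/\nu'$. Here $|\widetilde V_k-V_k|\le2\omega/(1-\omega)$. Also, $V$ is within $O(w)$ of the payoff vector against the opponent's normalised block strategy.

Thus the normalised block strategies follow projected gradient in (2) from the uniform profile, with standard step sizes $K\gamma_t$ and payoff errors $O(w)$. For small $w$, Theorem 3.1 applies. On a set of rounds of lower density at least $0.95$, player 1 puts probability at least $0.95(1-\omega)$ uniformly on the top block. That block has mean at least $\frac56-O(w)$. Since $0.95\cdot\frac56>\frac34$, the theorem follows for small $w$. □

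## D The Averaged First-Order Condition

In this appendix, a single learner follows (1) against arbitrary payoff vectors, with $\sum_t\gamma_t=\infty$. Part (b) of the next lemma is a last-iterate counterpart of a regret bound against uniform mixtures in [Ahunbay and Bichler, 2025].

**Lemma D.1.**

(a) *If $\liminf_t(v_p^t-v_q^t)>0$, then $x_q^t\le x_p^t$ for all large $t$.*

(b) *Suppose that a set $T$ contains the support of $x^t$ for all large $t$, and let $\bar v^t$ be the average of $v^t$ over $T$. If $\liminf_t(\bar v^t-v_q^t)>0$, then $x_q^t=0$ for all large $t$.*

**Proof.** In each case, let $\delta>0$ be an eventual lower bound on the payoff difference. For (a), equation (1) gives
$$(x_q^{t+1}-x_p^{t+1})_+\le(x_q^t-x_p^t-\gamma_t\delta)_+.$$
So this quantity reaches zero and stays there.

For (b), sum $x_p^{t+1}\ge x_p^t+\gamma_tv_p^t-\lambda_t$ over $p\in T$ to obtain $\lambda_t\ge\gamma_t\bar v^t$. Hence $x_q^{t+1}\le(x_q^t-\gamma_t\delta)_+$. □

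**Lemma D.2.** *Let the actions be $\{0,h,\dots,1\}$. Let $U:[0,1]\to\mathbb R$ be quasi-concave, with $\Lambda$-Lipschitz derivative. Suppose that*
$$\limsup_{t\to\infty}(v_q^t-v_p^t)\le U(q)-U(p)\qquad\text{for all actions }p<q.\tag{9}$$
*Then, for all large $t$, the mean $m^t$ satisfies $U(m^t)\ge U(0)$, and either $m^t=0$ or*
$$\sum_px_p^t\,U'(p)\ge-\Lambda h.\tag{10}$$

**Proof.** Let $\beta$ be the largest action that has positive probability infinitely often. Suppose that $U(\beta)<U(0)$. Quasi-concavity then gives $U(p)\ge U(\beta)$ on $[0,\beta]$, with strict inequality at $0$. By (9), Lemma D.1(b) applies to $q=\beta$ and $T=\{0,\dots,\beta\}$, a contradiction.

Therefore $U(\beta)\ge U(0)$, and so $U\ge U(0)$ on $[0,\beta]$. This proves the first claim. If $\beta=0$, we are done. Otherwise $U(h)\ge U(0)$, which implies $U'(0)+\Lambda h\ge0$.

By (9) and Lemma D.1(a), for all large $t$,
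$$p<q\ \text{ and }\ x_q^t>x_p^t\quad\Longrightarrow\quad U(q)\ge U(p).\tag{11}$$
Fix such a $t$, large enough that $x^t$ is supported in $[0,\beta]$, and fix a level $s\ge0$. Split $\{p:x_p^t>s\}$ into maximal blocks $\{l,l+h,\dots,k\}$ of consecutive actions. For $p\ge h$ we have
$$U'(p)+\Lambda h\ge\frac{U(p)-U(p-h)}h.$$

If $l>0$, then $x_k^t>s\ge x_{l-h}^t$. Telescoping and applying (11) gives
$$\sum_{p=l}^k\big(U'(p)+\Lambda h\big)\ge\frac{U(k)-U(l-h)}h\ge0.$$
If $l=0$, the same sum is at least
$$U'(0)+\Lambda h+\frac{U(k)-U(0)}h\ge0.$$
Thus $\sum_{p:\,x_p^t>s}(U'(p)+\Lambda h)\ge0$ for every $s\ge0$. Integrating over $s$ gives (10). □

## E Proofs of Theorems 3.4 and 3.5

Write $\overline m_i=\limsup_tm_i^t$ and $\underline m_i=\liminf_tm_i^t$.

**Proof of Theorem 3.4.** Let $\Lambda$ bound every $|\partial D_i/\partial p_i|$. Fix $i$ and put $U=u_i(\cdot,\overline m_{-i})$. The opponents randomise independently, so Jensen's inequality can be applied one coordinate at a time. Together with supermodularity and uniform continuity, it gives
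$$\mathbb E_{p_{-i}\sim x_{-i}^t}D_i(s,p_{-i})\le D_i(s,m_{-i}^t)\le U'(s)+o(1),$$
uniformly in $s$. Integrating over $s\in[p,q]$ proves (9).

Since $U'$ is concave, (10) implies $U'(m_i^t)\ge-\Lambda h$. Apply Lemma D.2 along a subsequence with $m_i^t\to\overline m_i$. For every $i$ we obtain
$$u_i(\overline m)\ge u_i(0,\overline m_{-i}),\qquad\text{and either }\overline m_i=0\text{ or }D_i(\overline m)\ge-\Lambda h.\tag{12}$$

Suppose that the upper bound fails for some $\varepsilon$. Take counterexamples with $h\to0$, and a limit point $m$ of their vectors $\overline m$. Then $m\not\le\overline p$, and $m$ satisfies (12) with $h=0$.

Let $B_i(m_{-i})$ be the largest best reply to $m_{-i}$. We claim that $m_i\le B_i(m_{-i})$. Write $b=B_i(m_{-i})$ and $W=u_i(\cdot,m_{-i})$, and suppose that $m_i>b$. Then $W(b)>W(m_i)\ge W(0)$, so $b$ is interior and $W'(b)=0$. Also $W'(m_i)\ge0$. By concavity, $W'\ge0$ on $[b,m_i]$, which contradicts $W(b)>W(m_i)$.

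Hence $m\le B(m)$. The map $B$ is nondecreasing because the game is supermodular. By Tarski's fixed point theorem, it has a fixed point above $m$. That point is a Nash equilibrium, so $m\le\overline p$, a contradiction.

The lower bound follows by replacing every action $p_i$ with $1-p_i$. □

**Proof of Theorem 3.5.** Up to a term common to all actions, $v_{i,p}^t=-w_i(p-z_i^t)^2$, where $z_i^t=z_i(m_{-i}^t)$. Let $z_i^+$ and $z_i^-$ be the limit superior and limit inferior of $z_i^t$. Write $[z]$ for the nearest point to $z$ in $[0,1]$.

*The means.* Apply Lemma D.2 with $U(p)=-w_i(p-z_i^+)^2$ and $\Lambda=2w_i$. Eventually, either $m_i^t=0$ or $m_i^t\le z_i^++h$. Together with the reflected argument, this gives
$$[z_i^-]-h\le\underline m_i\le\overline m_i\le[z_i^+]+h.\tag{13}$$

Consider the box $X=\prod_i[\underline m_i,\overline m_i]$. Both $z_i^-$ and $z_i^+$ lie in the range of $z_i$ over $X$. Take any sequence of trajectories with $h\to0$, and any limit $X^*$ of their boxes. By (13), every action in $X_i^*$ equals $[z_i(p_{-i})]$ for some $p\in X^*$. It is therefore a best reply to a profile in $X^*$.

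Consequently, no action of $X^*$ is ever removed by iterated strict dominance, and so $X^*=\{p^*\}$. Thus $X$ shrinks to $p^*$ and $z_i^+-z_i^-\to0$ as $h\to0$, uniformly over trajectories.

*The supports.* Let $\alpha\le\beta$ be the smallest and largest actions that player $i$ uses infinitely often. Put $\ell=\beta-\alpha$ and $c=(\alpha+\beta)/2$, and suppose that $\ell>0$. Let $T$ be the set of grid points in $[\alpha,\beta]$. The uniform distribution on $T$ has mean $c$ and variance $\ell(\ell+2h_i)/12$. Hence
$$\bar v^t-v_\beta^t=w_i\ell\Big(\frac{\ell-h_i}6+c-z_i^t\Big),\qquad\bar v^t-v_\alpha^t=w_i\ell\Big(\frac{\ell-h_i}6+z_i^t-c\Big).$$
Neither endpoint is abandoned, so Lemma D.1(b) forces
$$z_i^+\ge c+\frac{\ell-h_i}6,\qquad z_i^-\le c-\frac{\ell-h_i}6.$$
Therefore $\ell\le h+3(z_i^+-z_i^-)$, which also holds when $\ell=0$. For large $t$, the interval $[\alpha,\beta]$ contains both the support and the mean of $x_i^t$. Its length tends to zero with $h$, and the theorem follows. □

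## F Proof of Corollary 3.6

A consumer with valuations $(\eta_1,\eta_2)$ buys from the firm with the larger surplus $\eta_i-p_i$, provided that this surplus is positive. Take the following ten types.

| Valuations | Mass | Valuations | Mass |
|---|---|---|---|
| $(1.75,\,1.25)$ | $3-\rho$ | $(1.25,\,1.75)$ | $3$ |
| $(2.75,\,2.25)$ | $2/3$ | $(2.25,\,2.75)$ | $1$ |
| $(3.75,\,3.25)$ | $7/3$ | $(3.25,\,3.75)$ | $2$ |
| $(2.75,\,1.25)$ | $4$ | $(1.25,\,2.75)$ | $4$ |
| $(3.75,\,2.25)$ | $2$ | $(2.25,\,3.75)$ | $2$ |

Their demands for the two firms are

$$\begin{array}{c|ccc}
&p_2=1&p_2=2&p_2=3\\\hline
p_1=1&(12-\rho,\ 12)&(18-\rho,\ 6)&(24-\rho,\ 0)\\
p_1=2&(6,\ 18-\rho)&(9,\ 9)&(12,\ 2)\\
p_1=3&(0,\ 24-\rho)&(2,\ 12)&(13/3,\ 4)
\end{array}$$

Add consumers who value only one firm. At prices $1,2,3$, let their demands be $(24+\rho-d,\ 12,\ 12-\theta/3)$ for firm 1 and $(24+\rho(1-\theta),\ 12,\ 12-\rho d/3)$ for firm 2. Both lists are decreasing, so each is generated by three consumer types.

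Identify the prices $1,2,3$ with $L,M,H$. Multiplying demands by prices shows that the profits are
$$30+6p_2+u_1\qquad\text{and}\qquad30+6p_1+u_2,$$
where $u_1,u_2$ are the payoffs in (2). The added terms do not depend on a firm's own price. They therefore affect neither dominance, supermodularity nor the dynamics. The equilibrium profit of each firm is $42$.

Apply Theorem 3.1 with $\varepsilon$ small relative to $\theta$. In the rounds of part 1, the expected prices are at least $3-2\varepsilon$ and $2+\theta-\varepsilon$. The expected profits are at least $42+6\theta-7\varepsilon$ and $48-13\varepsilon$. The remaining rounds have upper density at most $\varepsilon$, and prices and profits are nonnegative in them. For small $\varepsilon$, all four long-run averages exceed their equilibrium values. □
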